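\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CQ}{\mathbb{C}_Q}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Exact realization of the operator $\hat\Omega$ by a polynomial
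Hamiltonian:\\ an operator version of the MRDP theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki extended Chaitin's halting probability $\Omega$ to an operator
$\hat\Omega$, the sum of a universal semi-POVM on an infinite dimensional
Hilbert space, and asked for a concrete device behind this definition.
We show that finitely many oscillators suffice, governed by one differential
operator whose coefficients are polynomials over $\mathbb{Q}(i)$.
All Hamiltonians are bounded below and are understood as Friedrichs extensions.

Let $R$ be a lower-computable semi-POVM whose sum has norm less than one.
Every universal semi-POVM is of this kind.
We construct a polynomial Hamiltonian such that measuring the energy of a state
$x$, joined with ancillas in the vacuum, gives $-1/s$ with probability exactly
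$\ip{R(s)x}{x}$, and otherwise gives a positive value.
Thus $\hat\Omega$ is the probability of negative energy.
We also prove an operator version of the
Matiyasevich--Robinson--Davis--Putnam theorem: a positive operator of norm less
than one is lower-computable if and only if it is the vacuum compression of the
projection onto the kernel of a nonnegative polynomial Hamiltonian with a
spectral gap.
Consequently, some Schr\"odinger equation with polynomial coefficients and
Gaussian initial value has a solution which is not computable in $L^2$.

Finally, we characterize the compressed inverses of positive definite polynomial
Hamiltonians, and express Tadaki's operator-valued information content through a
least energy.
A Hamiltonian realizing a universal semi-POVM as above necessarily has degree at
least six and is not essentially self-adjoint.
\end{quotation}

\begin{quotation}
\noindent\textbf{Key words:}
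algorithmic information theory, Chaitin's $\Omega$, universal semi-POVM,
polynomial Hamiltonian, computable analysis, Friedrichs extension
\end{quotation}

\begin{quotation}
\noindent\textbf{MSC (2020)}\; 03D78, 68Q30, 81P15, 81Q10, 47B25
\end{quotation}

\section{Introduction}

The basic quantities of algorithmic information theory have both an abstract and
a concrete description.
Abstractly, they come from a universal probability, a lower-computable
semi-measure which dominates all others.
Concretely, they come from a machine: the complexity $H(s)$ is the length of a
shortest program for the string $s$, and $\Omega$ is the probability of halting
\cite{C75}.
Even the machine can be replaced by a piece of algebra.
By the MRDP theorem \cite{DPR61,M70}, the recursively enumerable (r.e.)\ sets
are exactly the projections of solution sets of polynomial equations in natural
numbers.
In this spirit Chaitin encoded $\Omega$ in one exponential Diophantine equation
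\cite{C87}.

Tadaki \cite{T06} carried the abstract description over to quantum measurements.
Let us identify finite binary strings with positive integers.
A \textit{semi-POVM} on a Hilbert space is a sequence of positive operators
$R(s)$, $s\ge1$, with $\sum_sR(s)\le I$.
He defined lower-computability for semi-POVMs, and proved that there is a
\textit{universal} one, namely a lower-computable $M$ such that every
lower-computable $R$ satisfies $cR(s)\le M(s)$ for some $c>0$ and all $s$.
He then put
\[
  \hat\Omega_M=\sum_sM(s),\qquad \hat H(s)=-\log_2M(s).
\]
The concrete description was left open \cite[Section 6]{T06}.
He asked for definitions of $\hat\Omega_M$ and $\hat H(s)$ based on the
behavior of a device, and suggested looking at the realization of $M$ as a
projective measurement on a system enlarged by an ancilla.

Naimark's dilation theorem provides such a measurement, but specifying it takes
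as much information as specifying $M$.
We show that the observable can be one polynomial in finitely many position and
momentum operators, with Gaussian rational coefficients.
The realization is exact, and holds for all input states at once.

\subsection{Energy measurements}

The state space of $d$ oscillators is $\F_d=L^2(\R^d)$, with $\F_0=\C$.
In coordinates $\xi_1,\dots,\xi_d$, let $a_j=\xi_j/2+\partial_j$ and
$a_j^\dagger=\xi_j/2-\partial_j$.
The Hermite functions $\ket\alpha$, $\alpha\in\N^d$, form an orthonormal basis,
and the vacuum $\ket0$ is a Gaussian.
A \textit{finite vector} is a finite linear combination of basis vectors.
Write $\CQ=\mathbb{Q}(i)$, and let $\W_d$ be the $\CQ$-algebra generated by the
$a_j$ and $a_j^\dagger$.
It consists of the differential operators whose coefficients are polynomials
over $\CQ$.

\begin{definition}[polynomial Hamiltonian]
A polynomial Hamiltonian is an element $\HH\in\W_n$ which is symmetric and
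bounded below on finite vectors.
Its Friedrichs extension is also denoted by $\HH$.
We call $\HH$ positive definite if $\HH\ge cI$ for some $c>0$.
\end{definition}

For $n\ge d$, define $V\colon\F_d\to\F_n$ by $Vx=x\otimes\ket0$.
Suppose that we join a state $x$ with $n-d$ ancillas in the vacuum and measure
$\HH$.
The outcome lies in a set $S\subset\R$ with probability
$\ip{V^*\one_S(\HH)Vx}{x}$.
Our results are as follows.

\begin{enumerate}
\item If $R$ is a lower-computable semi-POVM with $\|\sum_sR(s)\|<1$, then
  $R(s)=V^*\one_{\{-1/s\}}(\HH)V$ for some polynomial Hamiltonian $\HH$
  (Theorem \ref{measurement}).
  This covers every universal semi-POVM (Corollary \ref{omega}).
\item A positive operator $A$ with $\|A\|<1$ is lower-computable if and only if
  $A=V^*\one_{\{0\}}(\HH)V$ for some polynomial Hamiltonian with spectrum in
  $\{0\}\cup[1,\infty)$ (Theorem \ref{mrdp}).
  The solution space of $\HH\psi=0$ plays the part of the solution set in the
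  MRDP theorem, and compression plays the part of projection.
\item We characterize the operators $V^*\HH^{-1}V$ for positive definite $\HH$
  (Theorem \ref{green}).
  For a suitable universal semi-POVM, $2^{\hat H(s)}$ is then a least energy
  (Theorem \ref{energy}).
\end{enumerate}
The norm conditions in the first two results cannot be omitted
(Remark \ref{sharp}).

\subsection{Related works}

Operator versions of the universal probability begin with G\'acs \cite{G01},
who treated density matrices; see also Takisaka \cite{Ta14}.
Nielsen \cite{N97} discussed an observable whose matrix contains the halting
problem, and asked whether nature allows it to be measured.
Calude and Tadaki \cite{CT13} represented certain r.e.\ sets as the sets of
eigenvalues of polynomials in number operators.
Their result concerns the possible outcomes, whereas ours concerns the
probabilities of the outcomes.

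Several decision problems for polynomial Hamiltonians are undecidable.
These include semiboundedness and the ground energy problem \cite{CJMM24}, and
essential self-adjointness \cite{RMS25}.
Arzani, Booth and Chabaud \cite{ABC25} showed that polynomial Hamiltonians can
approximate every physical bosonic evolution.
In contrast, we prescribe an infinite dimensional, noncomputable measurement
with no error by a single polynomial.
Purcell, Li and Cubitt \cite{PLC24} obtained $\Omega$ as the location of a phase
transition on an infinite lattice, while our systems have finitely many degrees
of freedom.
Pour-El and Richards \cite{PR81} found a noncomputable solution of the wave
equation with specially constructed computable initial data.
Weihrauch and Zhong \cite{WZ02} showed that this effect disappears in Sobolev
norms.
In Corollary \ref{schroedinger} the initial value is a Gaussian, and the norm is
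the one which the evolution conserves.

Three ingredients of our proofs have well-known ancestors.
Storing a computation along a path is the history state idea of Feynman and
Kitaev.
Lemma \ref{gadget} is akin to the perturbation gadgets of \cite{KKR06}, although
it is an exact identity.
Formula \eqref{krein} has the shape of Krein's resolvent formula, and creating
eigenvalues from deficiency vectors is a method of extension theory
\cite{BNW93}.

\subsection{Organization of the paper}

Section \ref{prelim} collects facts on lower-computable operators.
In Section \ref{programming} we construct a polynomial Hamiltonian whose inverse
contains the output of a given program, up to a small computable distortion.
Sections \ref{realization} and \ref{content} remove the distortion by means of
the recursion theorem, and derive the results above.
Section \ref{discussion} treats the limits of such realizations.

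\section{Preliminaries}\label{prelim}

\subsection{Notation}

Inner products are linear in the first variable, and $uu^*$ is the operator
$x\mapsto\ip{x}{u}u$.
Series of operators converge strongly unless stated otherwise.
On $\F_d$, we write $N=\sum_ja_j^\dagger a_j$, and $\Pi_m$ is the projection onto
the span of the $\ket\alpha$ with $|\alpha|<m$.

Every Hilbert space below has a distinguished orthonormal basis.
A sequence of vectors is \textit{computable} if its terms can be effectively
approximated in norm by finite vectors with coefficients in $\CQ$.
A bounded operator $T$ is \textit{computable} if $T$ and $T^*$ map the basis to
computable sequences.
It is specified by programs for these sequences and a bound on $\|T\|$.
Sums, products, square roots of positive operators, and effectively
norm-convergent series preserve computability uniformly.
So does inversion, given a bound on the inverse.

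The infinite dimensional Hilbert space of \cite{T06} has a computable
orthonormal basis \cite{PR89}.
It can therefore be identified with $\F_d$ for any $d\ge1$.

\subsection{Lower-computable operators}

\begin{definition}[Tadaki \cite{T06}]
A bounded positive operator $A$ on $\F_d$ is lower-computable if it is the
strong limit of a computable sequence $f_1,f_2,\dots$ of finite positive
semi-definite matrices over $\CQ$ such that $f_n-2^{-n}I$ is nondecreasing.
A semi-POVM $R$ is lower-computable if $R(s)$ is so uniformly in $s$.
\end{definition}

\begin{lemma}\label{rankone}
If $A$ is lower-computable, then $A=\sum_jv_jv_j^*$ for a computable sequence
$\{v_j\}$, which can be found effectively from $\{f_n\}$.
\end{lemma}

\begin{proof}
Let $f_0=0$, $\eta_n=2^{-n-1}$ and $D_n=f_{n+1}+\eta_nI-f_n\ge0$.
We define computable operators $T_n\colon\F_d^{\oplus n}\to\F_d$ with
$T_nT_n^*=f_n$, starting from $T_0=0$.
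The row $\tilde T_n=(T_n,D_n^{1/2})$ satisfies
$\tilde T_n\tilde T_n^*=f_{n+1}+\eta_nI$.
Put $T_{n+1}=f_{n+1}^{1/2}(f_{n+1}+\eta_nI)^{-1/2}\tilde T_n$.
Then
\[
  \|T_{n+1}-\tilde T_n\|
  =\|(f_{n+1}+\eta_nI)^{1/2}-f_{n+1}^{1/2}\|\le\eta_n^{1/2}.
\]
Hence the $i$-th entry of the row $T_n$ converges effectively in norm to an
operator $S_i$, and $\|(S_1,\dots,S_m)-T_m\|\le\sum_{n\ge m}\eta_n^{1/2}$.
Therefore $\sum_{i\le m}S_iS_i^*-f_m\to0$ in norm, and $A=\sum_iS_iS_i^*$.
Take for $\{v_j\}$ the vectors $S_i\ket\alpha$.
\end{proof}

We also need a stricter notion, without the allowance $2^{-n}I$.

\begin{definition}
A bounded operator on $\F_d$ is r.e.\ if it is the strong limit of operators
$0\le F_1\le F_2\le\dotsb$ such that $F_m=\Pi_mF_m\Pi_m$ and the entries of
$F_m$ are computable complex numbers, uniformly in $m$.
\end{definition}

A bounded sum of uniformly r.e.\ operators is r.e.
We note the following rounding principle.
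\begin{quote}
(R) Let $g_n\ge0$ be finite matrices with uniformly computable sizes and
entries.
If $g_n\le g_{n+1}+2^{-n-3}I$ and $g_n\to A$ strongly, then $A$ is
lower-computable.
\end{quote}
Indeed, one chooses $f_n$ over $\CQ$, of the same size as $g_n$, with
$g_n\le f_n\le g_n+2^{-n-3}I$.
In particular, r.e.\ operators are lower-computable, uniformly.

Let $S$ be a symmetric operator defined on finite vectors.
If $S\ge cI$ with $c>0$, then the inverse of its Friedrichs extension is given
by the standard formula
\begin{equation}\label{ritz}
  \ip{S^{-1}f}{f}=\sup_{\psi\text{ finite}}
  \bigl(2\re\ip{f}{\psi}-\ip{S\psi}{\psi}\bigr).
\end{equation}
Conversely, suppose that the supremum is at most $\gamma\|f\|^2$ for all finite
$f$, where $\gamma>0$.
Taking $f=\psi/\gamma$ shows that $S\ge\gamma^{-1}I$.

\begin{lemma}\label{galerkin}
If $S\ge cI$ on $\F_d$, $c>0$, and $S$ has computable entries, then $S^{-1}$ is
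r.e., uniformly in the data.
In particular, every computable operator $A\ge cI$ is r.e.
\end{lemma}

\begin{proof}
Let $F_m$ be the inverse of $\Pi_mS\Pi_m$ on $\ran\Pi_m$, extended by zero.
Then $\ip{F_mf}{f}$ is the supremum in \eqref{ritz} restricted to $\ran\Pi_m$.
So $F_m$ increases to $S^{-1}$.
For the last claim take $S=A^{-1}$.
\end{proof}

Call a vector \textit{admissible} if it is a finite sum
$\sum_\alpha\gamma_\alpha\ket\alpha/\sqrt{\alpha!}$ in which the real and
imaginary parts of each $\gamma_\alpha$ are dyadic rationals.

\begin{lemma}\label{listing}
Let $A$ be r.e., and let $\Theta$ be a bounded diagonal operator with
computable, strictly positive diagonal entries.
Then one can effectively list admissible vectors $u_j$ with
$A+\Theta=\sum_ju_ju_j^*$.
\end{lemma}

\begin{proof}
Let $F'_0=0$ and $F'_m=F_m+(1-2^{-m})\Theta\Pi_m$.
These operators increase to $A+\Theta$, and
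$F'_{m+1}-F'_m\ge2^{-m-1}\Theta\Pi_{m+1}$.
Suppose that the vectors listed so far lie in $\ran\Pi_m$ and have a sum
$S_m\le F'_m$.
Then $F'_{m+1}-S_m$ is positive definite on $\ran\Pi_{m+1}$.
The admissible vectors are dense in this finite dimensional space.
So we can find finitely many more of them in it such that all eigenvalues of
$F'_{m+1}-S_{m+1}$ on this space lie in $(0,2^{-m})$.
Then $S_m\to A+\Theta$ strongly.
\end{proof}

\section{Programming of polynomial Hamiltonians}\label{programming}

Fix $d\ge0$.
We regard each natural number $e$ as a \textit{program}, which lists a finite or
infinite sequence $u_1,u_2,\dots$ of admissible vectors in $\F_d$.
We put $A_e=\sum_ju_ju_j^*$ whenever the partial sums are bounded.

We shall use Kleene's recursion theorem \cite{R67} in the following form.
For every total recursive map $e\mapsto e'$, there is an $e$ such that $e$ and
$e'$ list the same sequence.

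\begin{theorem}\label{core}
Let $k\ge1$ be an integer and let $\eps\in(0,1)$ be rational.
From any program $e$ one can effectively find $n\ge d$, a symmetric
$\HH_e\in\W_n$, a computable Hermitian operator $C_e$ on $\F_n$, and a computable
operator $h_e\colon\F_d\to\F_n$ with the following properties.
\begin{enumerate}
\item $\|C_e\|\le\eps$, $\|h_e-V\|\le\eps$ and $V^*h_e=I$.
\item $0\le V^*C_eV\le\eps(1+N)^{-k}$.
\item If $A_e$ is bounded, then $\HH_e$ is positive definite and
\begin{equation}\label{krein}
  \HH_e^{-1}=C_e+h_eA_eh_e^*.
\end{equation}
\end{enumerate}
\end{theorem}

The distortions $C_e$ and $h_e$ are computable and small for \textit{every} $e$,
however the program behaves.
This is what will let a program compensate for its own distortions.

The proof simulates a counter machine.
Such a machine tests whether a counter is zero, and the projection onto an empty
counter is not a polynomial.
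The next two lemmas overcome this difficulty.

\subsection{Elimination of zero tests}

A \textit{lattice space} is a space $\K=\F_d\otimes\ell^2(\N^r)\otimes\C^p$.
The $r$ middle coordinates are called \textit{counters}.
For $j\le d$ let $b_j=a_j$.
For $d<j\le d+r$ let $b_j$ act on the corresponding counter by
$b_j\ket m=m\ket{m-1}$.
Let $N_j$ be multiplication by the $j$-th coordinate, and
$\mathbf N=(N_1,\dots,N_{d+r})$.

An operator on finite vectors is \textit{fractional} if it is a finite sum of
terms
\[
  (b^\alpha)^\dagger F(\mathbf N)\,b^\beta,\qquad\alpha,\beta\in\N^{d+r},
\]
where $F$ is a $p\times p$ matrix of rational functions over $\CQ$ whose
denominators have no zero in $\N^{d+r}$.
It is \textit{polynomial} if the entries of each $F$ can be taken to be
polynomials.

The product $b_jb_j^\dagger$ is $N_j+1$ or $(N_j+1)^2$.
Also $b_jF(\mathbf N)=F(\mathbf N')b_j$, where $\mathbf N'$ has $N_j+1$ in place
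of $N_j$.
This substitution creates no zero of a denominator.
Hence the fractional operators form a $*$-algebra.
It contains $\Lambda_j=(N_j+1)^{-1}b_j$.
On a counter, $\Lambda_j$ is the decrement, $\Lambda_j^\dagger$ is the increment,
and $I-\Lambda_j^\dagger\Lambda_j$ is the zero test.
For $j\le d$ we have $\Lambda_j\ket m=m^{-1/2}\ket{m-1}$ when $m\ge1$, and the
projection onto $N_j=0$ is $I-a_j^\dagger(N_j+1)^{-1}a_j$.

\begin{lemma}\label{gadget}
Let $L$ be a symmetric fractional operator on $\K$, and let $\delta>0$ be
rational.
One can effectively find $q$ and a symmetric polynomial operator $L'$ on the
lattice space $\K\oplus\K^q$ such that, for finite vectors $\psi$ and $w$,
\begin{equation}\label{square}
  \ip{L'(\psi,w)}{(\psi,w)}=\ip{L\psi}{\psi}+\ip{Z(w-J\psi)}{w-J\psi}.
\end{equation}
Here $J\colon\K\to\K^q$ preserves finite vectors, $Z$ is a positive definite
matrix polynomial in $\mathbf N$, and $J$ and $Z^{-1}$ are computable operators
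of norm at most $\delta$.
\end{lemma}

\begin{proof}
Write $L=\mathbf b^\dagger F(\mathbf N)\mathbf b$, where $\mathbf b$ is a column
of $q$ monomials $b^\alpha$.
We may take $F$ Hermitian, by averaging it with its adjoint.
A polynomial over $\CQ$ without zeros in $\N^{d+r}$ is bounded away from zero
there, since a multiple of it takes values in $\mathbb{Z}[i]$.
So we can choose a real scalar polynomial $z\ge1$ on $\N^{d+r}$ such that $zF$ is
a polynomial.
Multiplying $z$ by a constant and a power of $1+\sum_jN_j$, we arrange that
$J=z^{-1}\mathbf b$ has norm at most $\delta$.
Choose a real scalar polynomial $\pi$ with $\pi-F\ge\delta^{-1}$ on $\N^{d+r}$,
and put $Z=z^2(\pi-F)$.
Then $Z$, $ZJ=z(\pi-F)\mathbf b$ and
$L+J^\dagger ZJ=\mathbf b^\dagger\pi\mathbf b$ are all polynomial.
Hence
\[
  L'=\begin{pmatrix}L+J^\dagger ZJ&-(ZJ)^\dagger\\-ZJ&Z\end{pmatrix}
\]
has the required properties.
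\end{proof}

\begin{lemma}\label{scalar}
Let $L'$ be a symmetric polynomial operator on a lattice space $\K'$, with the
basis of its factor $\C^p$ numbered from $0$.
Let $\delta>0$ be rational.
One can effectively identify $\K'$ with the span of a decidable set of basis
vectors of some $\F_n$, so that $x\otimes\ket0\otimes\ket0$ becomes $Vx$.
One can further find a symmetric $\HH\in\W_n$ such that $\HH=L'\oplus L''$ on
finite vectors, where $L''\ge\delta^{-1}I$ and $L''$ has a computable inverse.
\end{lemma}

\begin{proof}
Represent each counter by two oscillators $a,a'$, sending $\ket m$ to
$\ket{m,m}$.
Then $b_j$ becomes $aa'$ and $N_j$ becomes $a^\dagger a$.
Represent $\C^p$ by oscillators $c_1,\dots,c_{p-1}$, sending basis vector $0$ to
their vacuum and basis vector $i\ge1$ to $c_i^\dagger\ket0$.
With $\nu=\sum_ic_i^\dagger c_i$, the matrix units become
\[
  1-\nu,\qquad c_i^\dagger(1-\nu),\qquad(1-\nu)c_i,\qquad c_i^\dagger c_j.
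\]
The image of $\K'$ is the kernel of
\[
  \Xi=\nu(\nu-1)+\sum_{\text{counters}}(a^\dagger a-a'^\dagger a')^2,
\]
and $\Xi\ge1$ on the orthogonal complement.
The operators just listed and their adjoints preserve this kernel.
Substituting them in $L'$ and symmetrizing, we obtain a symmetric $Y\in\W_n$
which acts as $L'$ on $\K'$ and preserves the complement.

Let $l$ be the degree of $Y$.
We can compute $\kappa_0$ with $\|Y\psi\|\le\kappa_0\|(1+N)^{l/2}\psi\|$.
Put $D_0=\kappa\,\Xi(1+N)^l$ with a rational $\kappa\ge2\kappa_0+2/\delta$, and
$\HH=Y+D_0$.
On the complement of $\K'$ we have $\HH\ge D_0/2\ge\delta^{-1}I$ and
$\|YD_0^{-1}\|\le1/2$.
By the Kato--Rellich theorem, $\HH$ is essentially self-adjoint there.
Its inverse there is $D_0^{-1}(I+YD_0^{-1})^{-1}$, which is computable.
\end{proof}

\subsection{Counter machines}

We use the following linear maps, called \textit{letters}, on triples
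$(x,y,z)\in\F_d^{\oplus3}$.
Each changes at most one component.
\[
\begin{array}{lll}
  \textsf{blank}\colon\text{no change},\quad&
  \textsf{copy}\colon y\leftarrow x,&
  \textsf{turn}\colon y\leftarrow(i/2)y,\\
  \textsf{lower}_j\colon y\leftarrow\Lambda_jy\ \ (j\le d),\quad&
  \textsf{add}\colon z\leftarrow z+y,\quad&
  \textsf{out}\colon z\leftarrow0.
\end{array}
\]
We have $\ip{\Lambda^\alpha x}{\ket0}=\ip{x}{\ket\alpha}/\sqrt{\alpha!}$, and
every dyadic complex number is a finite sum of powers of $i/2$.
So for each admissible $u$ we can find a word, not containing \textsf{out}, which
takes any $(x,y,0)$ to a triple $(x,y',z)$ with $\ip{z}{\ket0}=\ip{x}{u}$.
Append \textsf{out} to this word.
A program $e$ then yields the concatenation of the words for $u_1,u_2,\dots$.

A \textit{counter machine} has finitely many states and counters.
In each state it either increments a counter, or tests a counter and decrements
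it if it is nonzero.
The next state depends only on the state and the result of the test.
We attach a letter to each state.
Counter machines simulate all algorithms effectively \cite{Mi67}.
Hence from $e$ we can find one which starts with empty counters, runs forever,
and spells the above concatenation when blanks are ignored.

For a configuration $c$, let $c^+$ be its successor and $g_c$ the letter of its
state.
Let $c_0,c_1,\dots$ be the run from the initial configuration, and put
$g_{(t)}=g_{c_{t-1}}\dotsm g_{c_0}$, with $g_{(0)}=I$.

For any product $g$ of $t$ letters, any $k\ge0$ and any
$\eta\in\F_d^{\oplus3}$, we claim that
\begin{equation}\label{growth}
  \|(1+N+t)^{-k/2}g\eta\|^2\le3(1+t)^2\|(1+N)^{-k/2}\eta\|^2.
\end{equation}
Indeed, the norms $|w|_t=\|(1+N+t)^{-k/2}w\|$ satisfy $|w|_{t+1}\le|w|_t$.
They also satisfy $|\Lambda_jw|_{t+1}\le|w|_t$, since $\Lambda_j$ is a
contraction which lowers $N$ by one.
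By induction, after $t$ letters we have $|x|_t,|y|_t\le|\eta|_0$ and
$|z|_t\le(1+t)|\eta|_0$.
This gives \eqref{growth}.

\begin{proof}[Proof of Theorem \ref{core}]
Let $\delta=\eps/100$.

\smallskip
\textit{Step 1: a fractional operator.}
Add two counters $t$ and $l$ to the machine, for the steps taken and the steps
left.
Let $\K$ be the lattice space spanned by the vectors $\ket{c,t,l}\otimes\eta$,
where $c$ ranges over all configurations and $\eta\in\F_d^{\oplus3}$.
We denote its basis vectors by $\mathbf e_i$, and write $|i|$ for the sum of all
counters and oscillator levels of $\mathbf e_i$.
Put $\jmath x=(x,0,0)$ and $V_lx=\ket{c_0,0,l}\otimes\jmath x$.
The map $V_0$ will become $V$.
Define
\[
  P\bigl(\ket{c,t,l}\otimes\eta\bigr)
  =[l>0]\,\ket{c^+,t+1,l-1}\otimes g_c\eta
  +[c=c_0,\,t=0]\,\ket{c_0,0,l+1}\otimes\jmath\jmath^*\eta,
\]
where a bracket is $1$ if its condition holds and $0$ otherwise.
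This operator is fractional.
It moves a vector along the infinite line of points $(c_0,0,m)$, and from the
$m$-th point it starts a run of exactly $m$ steps.
Thus, with
\[
  \beta_mx=\sum_{t=0}^m\ket{c_t,t,m-t}\otimes g_{(t)}\jmath x,
\]
we have, coordinatewise,
\begin{equation}\label{flow}
  \sum_{j\ge0}P^jV_lx=\sum_{m\ge l}\beta_mx.
\end{equation}
The $\beta_m$ have orthogonal ranges, and $\|\beta_m\|^2\le3(1+m)^3$ by
\eqref{growth}.

Let $E$ project onto the basis vectors which have $l=0$ and $g_c=\textsf{out}$,
and whose vector $\eta$ is $(0,0,\ket0)$.
By the choice of the machine,
\begin{equation}\label{emission}
  \sum_m\|E\beta_mx\|^2=\sum_j|\ip{x}{u_j}|^2.
\end{equation}
Define diagonal operators $\rho$ and $\omega$ as follows.
With $N$ acting on $\eta$, put
\[
  \rho_0=\delta(1+N+t)^{-k}(1+t)^{-4}(1+l)^{-2},\qquad\rho=\rho_0+E\le2I.
\]
Put $\omega_i=1$ if $\mathbf e_i\in\ran V_0$, and
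$\omega_i=\kappa(1+|i|)^K$ otherwise.
The integers $\kappa$ and $K$ are chosen so large that
\begin{equation}\label{weights}
  \sum_{\mathbf e_i\notin\ran V_0}(1+|i|)^8\omega_i^{-2}\le\delta^2.
\end{equation}
This series converges effectively.
Both $\omega$ and $\rho^{-1}=(I-E)\rho_0^{-1}+E(I+\rho_0)^{-1}$ are fractional.
So
\[
  L=\omega(I-P)\rho^{-1}(I-P^\dagger)\omega
\]
is a symmetric fractional operator.

\smallskip
\textit{Step 2: its inverse.}
The operator $P$ raises $2t+l$ by one.
Hence $P^\dagger$ is nilpotent on each finite vector, and
$\psi\mapsto\phi=(I-P^\dagger)\omega\psi$ is a bijection of the finite vectors.
For finite $f$, let $\Phi f=\sum_{j\ge0}P^j\omega^{-1}f$, a sequence which need
not be square summable.
Then $\ip{f}{\psi}=\ip{\Phi f}{\phi}$ and
$\ip{L\psi}{\psi}=\|\rho^{-1/2}\phi\|^2$.
Maximizing in each coordinate of $\phi$ gives
\begin{equation}\label{sup}
  \sup_{\psi\text{ finite}}\bigl(2\re\ip{f}{\psi}-\ip{L\psi}{\psi}\bigr)
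  =\|\rho^{1/2}\Phi f\|^2.
\end{equation}

Put $h=\sum_l\omega^{-1}V_l$ and, coordinatewise, $\beta=\sum_m\beta_m$.
Define $D$ by
\[
  \Phi f=\beta h^*f+Df.
\]
If $\mathbf e_i=V_l\ket\alpha$, then \eqref{flow} gives
$D\mathbf e_i=-\omega_i^{-1}\sum_{m<l}\beta_m\ket\alpha$.
For every other basis vector, $h^*\mathbf e_i=0$ and
$D\mathbf e_i=\Phi\mathbf e_i$ is a single run of $l$ steps.
In both cases $D\mathbf e_i$ is a finite vector, computable from $i$, which is
supported where $t+l\le|i|$.
By \eqref{growth}, its norm is at most $\sqrt3(1+|i|)^2/\omega_i$.
Therefore
\[
  D'\mathbf e_i:=\sum_m\beta_m^*\rho D\mathbf e_i
  =\sum_{m\le|i|}\beta_m^*\rho D\mathbf e_i
\]
has norm at most $6(1+|i|)^4/\omega_i$.
Also $DV_0=0$ and $D'V_0=0$.
By \eqref{weights}, the operators $h-V_0$, $D$ and $D'$ are Hilbert--Schmidt with
effectively small tails.
They are thus computable, with norms at most $\delta$, $2\delta$ and $6\delta$.

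Next let $B=\sum_m\beta_m^*\rho_0\beta_m$.
By \eqref{growth}, the contribution of a pair $(t,l)$ to this sum is at most
$3\delta(1+t)^{-2}(1+l)^{-2}(1+N)^{-k}$.
So $B$ is computable, and
\begin{equation}\label{idle}
  0\le B\le9\delta(1+N)^{-k}.
\end{equation}
Define
\[
  C=hBh^*+hD'+D'^*h^*+D^*\rho D.
\]
This is a computable Hermitian operator with $\|C\|\le22\delta$.
Since $V_0^*h=I$, we have $V_0^*CV_0=B$.
Nothing so far depends on the behavior of the program.

Now suppose that $A_e$ is bounded.
Expanding the square and using \eqref{emission}, we obtain
\begin{align*}
  \|\rho^{1/2}\Phi f\|^2
  &=\ip{(A_e+B)h^*f}{h^*f}+2\re\ip{h^*f}{D'f}+\ip{\rho Df}{Df}\\
  &=\ip{(C+hA_eh^*)f}{f}.
\end{align*}
By \eqref{sup}, \eqref{ritz} and its converse, $L$ is positive definite and
$L^{-1}=C+hA_eh^*$.

\smallskip
\textit{Step 3: a polynomial Hamiltonian.}
Apply Lemma \ref{gadget} to $L$, and then Lemma \ref{scalar} to $L'$, numbering
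the basis so that $V_0$ becomes $V$.
Let $\HH_e$ be the result.
Write $\F_n=\K\oplus\K^q\oplus\K''$ and $\tilde J\psi=(\psi,J\psi,0)$.
Put
\[
  h_e=\tilde Jh,\qquad
  C_e=\tilde JC\tilde J^*+\bigl(0\oplus Z^{-1}\oplus L''^{-1}\bigr).
\]
Then $\|h_e-V\|\le3\delta$ and $\|C_e\|\le24\delta$.
Moreover $V^*h_e=I$ and $V^*C_eV=B$.
Together with \eqref{idle}, this proves the first two properties.

For the third, use \eqref{square} and take $w-J\psi$ as a new variable in the
supremum \eqref{ritz} for $\HH_e$.
The supremum then separates into three parts, and equals the quadratic form of
$\tilde JL^{-1}\tilde J^*+(0\oplus Z^{-1}\oplus L''^{-1})$.
This operator is bounded, so $\HH_e$ is positive definite and \eqref{krein}
holds.
\end{proof}

\section{Realization of the operator $\hat\Omega$}\label{realization}

\begin{theorem}\label{measurement}
Let $R$ be a lower-computable semi-POVM on $\F_d$ with $\|\sum_sR(s)\|<1$.
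Then there is a polynomial Hamiltonian $\HH$ such that
\[
  V^*\one_{\{-1/s\}}(\HH)V=R(s)\quad(s\ge1),\qquad
  V^*\one_{[1,\infty)}(\HH)V=I-\sum_sR(s).
\]
\end{theorem}

We derive this from the following proposition, which prescribes the whole low
energy part of a Hamiltonian.

\begin{proposition}\label{eigen}
Let $\{v_j\}_{j\ge1}$ be a computable sequence in $\F_d$ with
$\|\sum_jv_jv_j^*\|<1$, and let $\{\mu_j\}$ be a computable sequence in $[-1,0]$.
Then there are a polynomial Hamiltonian $\HH$ and orthonormal vectors $\psi_j$
such that
\[
  \HH\psi_j=\mu_j\psi_j,\qquad V^*\psi_j=v_j,
\]
and $\HH\ge I$ on the orthogonal complement of all the $\psi_j$.
\end{proposition}

\begin{proof}
Choose a rational $\theta\in(0,1)$ with $\sum_jv_jv_j^*\le\theta I$.
Choose a rational $\eps\in(0,1/15)$ so small that $\kappa=9\eps/\sqrt{1-\theta}$
satisfies $\kappa<1$ and
\begin{equation}\label{small}
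  \frac{1+\kappa}{1-\kappa}<\min\{2,\theta^{-1/2}\}.
\end{equation}
Put $\lambda_j=1/(\mu_j+2)\in[1/2,1]$.

Let $e$ be any program for $\F_{d+1}$.
Apply Theorem \ref{core} with $d+1$ in place of $d$ and with $k=1$, and write
$C=C_e$ and $h=h_e$.
We denote the embedding $\F_{d+1}\to\F_n$ by $W$, and keep $V$ for
$\F_d\to\F_n$.
Thus $W^*h=I$, $\|h-W\|\le\eps$ and $WW^*V=V$.
For $\lambda\in[1/2,1]$ put
\[
  \mathcal N_\lambda=\{\psi\in\F_n:(\lambda-C)\psi\in\ran h\},\qquad
  T_\lambda=\lambda(\lambda-C)^{-1}hW^*.
\]
Then $\ran T_\lambda\subset\mathcal N_\lambda$.
Since $\|\lambda(\lambda-C)^{-1}-I\|\le3\eps$, we also have
\begin{equation}\label{near}
  \|T_\lambda-WW^*\|\le5\eps.
\end{equation}

\smallskip
\textit{Step 1: the eigenvectors.}
We compute orthonormal vectors $\psi_j\in\mathcal N_{\lambda_j}$ with
$V^*\psi_j=v_j$, one at a time.
The estimates will not depend on $j$.
Suppose that $\psi_1,\dots,\psi_{j-1}$ have been found, and let
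$\Psi\colon\C^{j-1}\to\F_n$ be the isometry with these columns.
Put $S=V^*\Psi$, so that $SS^*=\sum_{i<j}v_iv_i^*\le\theta I$.
Let $\E=\ran V+\ran\Psi$.
For $x\in\F_d$ and $c\in\C^{j-1}$,
\begin{equation}\label{angle}
  \|Vx+\Psi c\|^2=\|x+Sc\|^2+\|c\|^2-\|Sc\|^2\ge(1-\theta)\|c\|^2.
\end{equation}
So the vectors $(I-VV^*)\psi_i$ are linearly independent, and the projection
$P_\E$ onto $\E$ is computable.

The operator $I-hW^*$ vanishes on $\ran h$ and has norm at most $1+\eps$.
Since $\psi_i\in\mathcal N_{\lambda_i}$,
\[
  (I-hW^*)\Psi=(I-hW^*)\,C\,\Psi\diag(\lambda_1^{-1},\dots,\lambda_{j-1}^{-1}).
\]
Hence $\|(I-WW^*)\Psi\|\le2\eps(1+\eps)+\eps\le4\eps$.
Write $\lambda=\lambda_j$.
Combining this bound with \eqref{near} and \eqref{angle}, we get
$\|T_\lambda\phi-\phi\|\le\kappa\|\phi\|$ for all $\phi\in\E$.
So $P_\E T_\lambda|_\E$ is invertible by a Neumann series.
The computable operator $Q=T_\lambda(P_\E T_\lambda|_\E)^{-1}P_\E$ satisfies
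\[
  \ran Q\subset\mathcal N_\lambda,\qquad P_\E Q=P_\E,\qquad
  \|Q\|\le\frac{1+\kappa}{1-\kappa}.
\]

Consider the vector
\[
  \phi=(I-\Psi\Psi^*)V(I-SS^*)^{-1}v_j\in\E.
\]
It satisfies $\Psi^*\phi=0$ and $V^*\phi=v_j$.
Since $v_jv_j^*\le\theta I-SS^*\le\theta(I-SS^*)$, it also satisfies
$\|\phi\|^2=\ip{(I-SS^*)^{-1}v_j}{v_j}\le\theta$.
Therefore $Q\phi\in\mathcal N_\lambda$ has $\Psi^*Q\phi=0$ and $V^*Q\phi=v_j$,
and $\|Q\phi\|<1$ by \eqref{small}.

It remains to adjust the norm, for which we use the extra oscillator.
Let $\zeta_m=W\ket{0,\dots,0,m}$ and
$\chi_m=(I-Q)T_\lambda\zeta_m\in\mathcal N_\lambda\cap\E^\perp$.
For $m\ge1$ the $\zeta_m$ are orthonormal and orthogonal to $\ran V$, which has
finite codimension in $\E$.
So $Q\zeta_m\to0$.
By \eqref{near}, $\|\chi_m-\zeta_m\|\le15\eps+\|Q\zeta_m\|<1$ for large $m$.
Hence we can find an $m$ with $\chi_m\ne0$.
Compute the unique $\tau>0$ with $\|Q\phi+\tau\chi_m\|=1$, and put
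$\psi_j=Q\phi+\tau\chi_m$.

\smallskip
\textit{Step 2: the inverse of the Hamiltonian.}
Put $G_0=C+\eps hh^*$, so that $G_0\le3\eps I$.
We construct $G_1\le G_2\le\dotsb$ with the following properties:
\begin{itemize}
\item the range of $G_j-C$ lies in $\ran h$, and $G_j-G_0$ has rank at most $j$;
\item $G_j\psi_i=\lambda_i\psi_i$ for $i\le j$;
\item $G_j\le3\eps I$ on $\{\psi_1,\dots,\psi_j\}^\perp$.
\end{itemize}
Given $G_{j-1}$, put
\[
  w_j=(\lambda_j-G_{j-1})\psi_j,\qquad\sigma_j=\ip{w_j}{\psi_j},\qquad
  G_j=G_{j-1}+\sigma_j^{-1}w_jw_j^*.
\]
Here $\sigma_j\ge\lambda_j-3\eps>0$.
Since $\psi_j\in\mathcal N_{\lambda_j}$, we have $w_j\in\ran h$, so $w_j=hy_j$
with $y_j=W^*w_j$.
This gives the first property.
Clearly $G_j\psi_j=\lambda_j\psi_j$.
For $i<j$ we have $\ip{w_j}{\psi_i}=(\lambda_j-\lambda_i)\ip{\psi_j}{\psi_i}=0$,
which gives the second.
By the rank bound, the spectral subspace of $G_j$ for $(3\eps,\infty)$ has
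dimension at most $j$.
It is therefore spanned by $\psi_1,\dots,\psi_j$, which gives the third.

In particular $G_j\le I$, so $G_j$ converges strongly to some $G$.
We have $G\psi_j=\lambda_j\psi_j$ for all $j$, and $G\le3\eps I$ on the
complement of these vectors.
Moreover $G=C+hAh^*$, where
\[
  A=W^*(G-C)W=\frac\eps2I
  +\sum_{j\ge1}\bigl(\sigma_j^{-1}y_jy_j^*+2^{-j-1}\eps I\bigr).
\]

\smallskip
\textit{Step 3: self-reference.}
By Lemma \ref{galerkin}, the last series is r.e., uniformly in $e$.
By Lemma \ref{listing}, we can compute from $e$ a program $e'$ with $A_{e'}=A$.
The recursion theorem provides an $e$ with $A_e=A_{e'}$.
For this $e$, formula \eqref{krein} gives $\HH_e^{-1}=G$.
Then $\HH=\HH_e-2$ satisfies $\HH\psi_j=\mu_j\psi_j$, and on the complement
$\HH\ge(3\eps)^{-1}-2\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{measurement}]
By Lemma \ref{rankone}, $R(s)=\sum_jv_{s,j}v_{s,j}^*$ for a computable double
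sequence.
Arrange it in a single sequence, assign the energy $-1/s$ to $v_{s,j}$, and apply
Proposition \ref{eigen}.
The corresponding vectors $\psi_{s,j}$ form an orthonormal basis of the
eigenspace for $-1/s$.
So the compression of the projection onto this eigenspace is
$\sum_jv_{s,j}v_{s,j}^*=R(s)$.
The second formula follows, since $\HH\ge I$ on the complement.
\end{proof}

For a single operator the construction has a converse.
This is the operator version of the MRDP theorem.

\begin{theorem}\label{mrdp}
Let $A$ be a positive operator on $\F_d$ with $\|A\|<1$.
The following are equivalent.
\begin{enumerate}
\item $A$ is lower-computable.
\item $A=V^*\one_{\{0\}}(\HH)V$ for a polynomial Hamiltonian $\HH$ whose spectrum
  is contained in $\{0\}\cup[1,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $A$ is lower-computable, apply Lemma \ref{rankone} and Proposition
\ref{eigen} with all $\mu_j=0$.

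Conversely, let $\eta_n=2^{-n-4}$ and $A_n=\eta_nV^*(\HH+\eta_n)^{-1}V$.
The gap gives $A\le A_n\le A+\eta_nI$.
By Lemma \ref{galerkin}, the $A_n$ are uniformly r.e., with approximations
$F_{n,m}$.

We claim that, for any $i,l,n$, we can find an $m$ with
$F_{i,l}\le F_{n,m}+2\eta_iI$.
Put $F=F_{i,l}$.
Since $F\le A_n+\eta_iI$, we have $\|F^{1/2}(A_n+2\eta_i)^{-1}F^{1/2}\|<1$.
As $m\to\infty$, $(F_{n,m}+2\eta_i)^{-1}$ converges strongly to
$(A_n+2\eta_i)^{-1}$, and $F$ has finite rank.
So eventually $\|F^{1/2}(F_{n,m}+2\eta_i)^{-1}F^{1/2}\|<1$.
This condition is semi-decidable, and it implies the desired inequality.

Put $g_1=F_{1,1}$.
Put $g_{n+1}=F_{n+1,m}$, where $m$ is so large that
\[
  g_n\le g_{n+1}+2\eta_nI,\qquad
  F_{i,n}\le g_{n+1}+2\eta_iI\quad(i\le n).
\]
Then $g_n-4\eta_nI$ is nondecreasing and at most $A$, so $g_n$ has a strong limit
$A'\le A$.
Also $A\le A_i\le A'+2\eta_iI$ for every $i$.
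Thus $A'=A$, and $A$ is lower-computable by (R).
\end{proof}

\begin{remark}\label{sharp}
The norm conditions in Theorems \ref{measurement} and \ref{mrdp} cannot be
omitted.
Let $K\subset\N^+$ be r.e.\ and undecidable.
On $\F_1$, let $R(s)$ be the projection onto $\ket s$ if $s\in K$, and $0$
otherwise.
Then $R$ and $A=\sum_sR(s)$ are lower-computable.
If either were realized as above, then $s\in K$ would be equivalent to
$\HH V\ket s=-s^{-1}V\ket s$, or to $\HH V\ket s=0$, respectively.
Both conditions are decidable.
\end{remark}

We now return to universal semi-POVMs.

\begin{corollary}\label{omega}
Let $d\ge1$, and let $M$ be any universal semi-POVM on $\F_d$.
Then there is a polynomial Hamiltonian $\HH$ such that
\[
  M(s)=V^*\one_{\{-1/s\}}(\HH)V\quad(s\ge1),\qquad
  \hat\Omega_M=V^*\one_{(-\infty,0)}(\HH)V.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{measurement}, it suffices to show that $\|\hat\Omega_M\|<1$.
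Suppose otherwise, and write $M(s)=\sum_jv_{s,j}v_{s,j}^*$ as before.
For each $n$ we can find a finite partial sum of the $v_{s,j}v_{s,j}^*$ whose
norm exceeds $1-4^{-n}$.
Choose $s_n$ larger than $s_{n-1}$ and than every $s$ in this partial sum.
The semi-POVM which equals $2^{-n}I$ at $s_n$, and vanishes elsewhere, is
lower-computable.
So $M(s_n)\ge c2^{-n}I$ for some $c>0$ and all $n$.
Then $\|\hat\Omega_M\|>1-4^{-n}+c2^{-n}>1$ for large $n$, a contradiction.
\end{proof}

For a computable unit vector $x$, the number $\ip{\hat\Omega_Mx}{x}$ is the
halting probability of some optimal computer \cite[Theorem 4.4]{T06}.
Hence, for this one Hamiltonian, the probability of negative energy is a random
real in every computable input state.

\begin{corollary}\label{schroedinger}
There is a polynomial Hamiltonian $\HH$ on some $L^2(\R^n)$ such that the
solution $t\mapsto e^{-it\HH}\ket0$ of the Schr\"odinger equation is not a
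computable function from $\R$ to $L^2(\R^n)$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{mrdp} with $d=0$ and $A=\Omega$.
The Fourier transform of the Fej\'er kernel is $\max\{1-|E|,0\}$, so
\[
  \int_\R\frac{1-\cos t}{\pi t^2}\,\ip{e^{-it\HH}\ket0}{\ket0}\,dt
  =\ip{\one_{\{0\}}(\HH)\ket0}{\ket0}=\Omega.
\]
If the solution were computable, then $\Omega$ would be computable.
\end{proof}

\section{Operator-valued information content as a least energy}\label{content}

The complexity $H(s)$ is a minimum over programs.
To obtain a minimum principle for $\hat H(s)$, we first determine the compressed
inverses of polynomial Hamiltonians.

\begin{theorem}\label{green}
For a bounded operator $A$ on $\F_d$, the following are equivalent.
\begin{enumerate}
\item $A=V^*\HH^{-1}V$ for a positive definite polynomial Hamiltonian $\HH$.
\item $A-c(1+N)^{-k}$ is r.e.\ for some rational $c>0$ and some integer $k\ge1$.
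\end{enumerate}
\end{theorem}

\begin{proof}
Assume the first condition.
Choose positive integers $\kappa$ and $k$ with $\HH\le\kappa(1+N)^k$ on finite
vectors.
The operators $F_m=V^*(\Pi_m\HH\Pi_m)^{-1}V$ increase to $A$, and
$F_m\ge\kappa^{-1}(1+N)^{-k}\Pi_m$.
Put $F'_0=0$ and
\[
  F'_m=\frac m{m+1}F_m-\frac1{2\kappa}(1+N)^{-k-2}\Pi_m.
\]
Then
\[
  F'_{m+1}-F'_m\ge\frac{F_{m+1}}{(m+1)(m+2)}
  -\frac{\Pi_{m+1}-\Pi_m}{2\kappa(m+1)^{k+2}}\ge0.
\]
So $A-(2\kappa)^{-1}(1+N)^{-k-2}$ is r.e.

Assume the second condition, and write $\Theta=(1+N)^{-k}$.
Apply Theorem \ref{core} with $k+1$ in place of $k$, and with $\eps\le c/4$.
For any program $e$, put $B_e=V^*C_eV$ and $B'=\Theta^{-1/2}B_e\Theta^{-1/2}$.
The entries of $B'$ are computable, and $0\le B'\le\eps(1+N)^{-1}$.
So $B'$ is an effective norm limit of the $\Pi_mB'\Pi_m$, and is computable.
By Lemma \ref{galerkin}, $(c/2)I-B'$ is r.e.
Conjugating by $\Theta^{1/2}$ shows that $(c/2)\Theta-B_e$ is r.e.
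Now
\[
  A-B_e=(A-c\Theta)+\Bigl(\frac c2\Theta-B_e\Bigr)+\frac c2\Theta.
\]
By Lemma \ref{listing}, we can compute from $e$ a program $e'$ with
$A_{e'}=A-B_e$.
By the recursion theorem, some $e$ satisfies $A_e=A-B_e$.
Then \eqref{krein} gives $V^*\HH_e^{-1}V=B_e+A_e=A$.
\end{proof}

Let $d\ge1$, and let $\HH$ be a positive definite polynomial Hamiltonian on
$\F_n$ with $n>d$.
Put $V_sx=x\otimes\ket s\otimes\ket0$, so that one oscillator holds the string
$s$.
Define
\[
  \mathrm E_\HH(s,x)=\inf\bigl\{\|\HH^{1/2}\psi\|^2:
  \psi\in\operatorname{dom}\HH^{1/2},\ V_s^*\psi=x\bigr\}.
\]
We say that $\HH$ satisfies the \textit{Kraft inequality} if
$\sum_{s\ge1}V_s^*\HH^{-1}V_s\le I$.
Wave functions now take the place of programs, and the logarithm of the energy
takes the place of length.

\begin{theorem}\label{energy}
There are a universal semi-POVM $M$ on $\F_d$ and a positive definite polynomial
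Hamiltonian $\HH$ satisfying the Kraft inequality such that, with
$\hat H(s)=-\log_2M(s)$,
\[
  \ip{2^{\hat H(s)}x}{x}=\mathrm E_\HH(s,x)\qquad(s\ge1,\ x\in\F_d).
\]
This $\HH$ is optimal: for every positive definite polynomial Hamiltonian $\HH'$
satisfying the Kraft inequality, there is a $c>0$ such that
$c\,\mathrm E_\HH(s,x)\le\mathrm E_{\HH'}(s,x)$ for all $s$ and $x$.
\end{theorem}

\begin{proof}
Let $M_0$ be universal, and put $M(s)=M_0(s)/2+I/(4s^2)$.
This is again a universal semi-POVM.
By Lemmas \ref{rankone} and \ref{galerkin}, $M_0(s)/2+I/(8s^2)$ is r.e.\
uniformly in $s$: distribute the multiple of $I$ over the rank one terms.
On $\F_{d+1}$, let $A$ act as $M(s)$ on $\F_d\otimes\ket s$ for $s\ge1$, and as
$I$ on $\F_d\otimes\ket0$.
Then $A-(1+N)^{-2}/16$ is r.e.
By Theorem \ref{green}, there is a positive definite $\HH$ with
$V_s^*\HH^{-1}V_s=M(s)$.
It satisfies the Kraft inequality.
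The vector $\psi=\HH^{-1}V_sM(s)^{-1}x$ shows that
$\mathrm E_\HH(s,x)\le\ip{M(s)^{-1}x}{x}$.

Now let $\HH'$ be as in the statement.
By Lemma \ref{galerkin} and (R), $R(s)=V_s^*\HH'^{-1}V_s$ is a lower-computable
semi-POVM.
So $cR(s)\le M(s)$ for some $c>0$.
Formula \eqref{ritz} also holds with $\psi$ ranging over the form domain.
Using it with $f=V_sy$ and $y=cM(s)^{-1}x$, we obtain
\[
  \mathrm E_{\HH'}(s,x)\ge2\re\ip{y}{x}-\ip{R(s)y}{y}
  \ge c\ip{M(s)^{-1}x}{x}.
\]
For $\HH'=\HH$ we may take $c=1$, which proves the equality.
The general case then gives optimality.
\end{proof}

Two universal semi-POVMs give operators $\hat H(s)$ whose difference is bounded
uniformly in $s$ \cite[Proposition 5.2]{T06}.
So Theorem \ref{energy} can serve as a definition of $\hat H(s)$.

\section{Discussion}\label{discussion}

Every universal semi-POVM, together with its operator $\hat\Omega_M$, is the
energy measurement of a system specified by finitely many rational numbers.
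The noncomputability enters through the Friedrichs extension, which is a
boundary condition at infinity.
The following proposition shows that this is unavoidable.

\begin{proposition}
Suppose that a polynomial Hamiltonian $\HH$ realizes a universal semi-POVM $M$ as
in Theorem \ref{measurement}.
Then $\HH$ is not essentially self-adjoint on finite vectors, and its degree in
the $a_j$ and $a_j^\dagger$ is at least six.
\end{proposition}

\begin{proof}
Suppose that $\HH$ is essentially self-adjoint, and choose an integer $c$ with
$\HH+c\ge I$.
Then $\HH+c$ maps the finite vectors onto a dense set.
So $(\HH+c)^{-1}f$ can be computed by searching for a finite $\psi$ with
$\|(\HH+c)\psi-f\|$ small.
Let $\varphi_s$ be a piecewise linear function which equals $1$ at $-1/s$ and is
supported away from the other points $-1/s'$ and from $[0,\infty)$.
Then $M(s)=V^*\varphi_s(\HH)V$ is computable uniformly in $s$, by polynomial
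approximation in $(\HH+c)^{-1}$.
This is impossible, since $s\mapsto\ip{M(s)\ket0}{\ket0}$ is a universal
probability \cite[Theorem 4.2]{T06}.

If the degree is at most four, then each finite $\psi$ satisfies
$\|\HH^j\psi\|\le C_\psi^{\,j}(2j)!$ for some $C_\psi$ and all $j\ge1$.
A semibounded symmetric operator with a total set of such semi-analytic vectors
is essentially self-adjoint \cite[Theorem X.40]{RS75}.
Finally, the degree cannot be five.
The expectation of $\HH$ in a coherent state is a real polynomial of the same
degree as $\HH$, and it is bounded below.
\end{proof}

Thus quartic Hamiltonians, which include those of bosons with two-body
interactions in finitely many modes, cannot realize $M$ in this way.
The Hamiltonians constructed here have high degree and use many oscillators, and
we make no claim that they can be built.
We do not know the least possible degree.
Nor do we know whether a second order elliptic operator with polynomial
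coefficients would suffice.

\begin{thebibliography}{99}
\small

\bibitem{ABC25}
F.~Arzani, R.~I.~Booth and U.~Chabaud,
Effective descriptions of bosonic systems can be considered complete,
arXiv:2501.13857.

\bibitem{BNW93}
J.~Brasche, H.~Neidhardt and J.~Weidmann,
On the point spectrum of self-adjoint extensions,
\textit{Math. Z.} 214 (1993), 343--355.

\bibitem{CT13}
C.~S.~Calude and K.~Tadaki,
Spectral representation of some computably enumerable sets with an application
to quantum provability, arXiv:1303.5502.

\bibitem{CJMM24}
U.~Chabaud, M.~Joseph, S.~Mehraban and A.~Motamedi,
Bosonic quantum computational complexity, arXiv:2410.04274.

\bibitem{C75}
G.~J.~Chaitin,
A theory of program size formally identical to information theory,
\textit{J. ACM} 22 (1975), 329--340.

\bibitem{C87}
G.~J.~Chaitin,
Incompleteness theorems for random reals,
\textit{Adv. in Appl. Math.} 8 (1987), 119--146.

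\bibitem{DPR61}
M.~Davis, H.~Putnam and J.~Robinson,
The decision problem for exponential Diophantine equations,
\textit{Ann. of Math.} 74 (1961), 425--436.

\bibitem{G01}
P.~G\'acs,
Quantum algorithmic entropy,
\textit{J. Phys. A} 34 (2001), 6859--6880.

\bibitem{KKR06}
J.~Kempe, A.~Kitaev and O.~Regev,
The complexity of the local Hamiltonian problem,
\textit{SIAM J. Comput.} 35 (2006), 1070--1097.

\bibitem{M70}
Yu.~V.~Matiyasevich,
Enumerable sets are Diophantine,
\textit{Dokl. Akad. Nauk SSSR} 191 (1970), 279--282.

\bibitem{Mi67}
M.~L.~Minsky,
\textit{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{N97}
M.~A.~Nielsen,
Computable functions, quantum measurements, and quantum dynamics,
\textit{Phys. Rev. Lett.} 79 (1997), 2915--2918.

\bibitem{PR81}
M.~B.~Pour-El and J.~I.~Richards,
The wave equation with computable initial data such that its unique solution is
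not computable,
\textit{Adv. Math.} 39 (1981), 215--239.

\bibitem{PR89}
M.~B.~Pour-El and J.~I.~Richards,
\textit{Computability in Analysis and Physics}, Springer, 1989.

\bibitem{PLC24}
J.~Purcell, Z.~Li and T.~Cubitt,
Chaitin phase transition, arXiv:2410.02600.

\bibitem{RS75}
M.~Reed and B.~Simon,
\textit{Methods of Modern Mathematical Physics II}, Academic Press, 1975.

\bibitem{R67}
H.~Rogers,
\textit{Theory of Recursive Functions and Effective Computability},
McGraw-Hill, 1967.

\bibitem{RMS25}
D.~Rudolph, A.~Motamedi, D.~Sambrani, H.~R.~Naeij, U.~Chabaud, S.~Gharibian and
S.~Mehraban,
Energy, bosons and computational complexity, arXiv:2510.08545.

\bibitem{T06}
K.~Tadaki,
An extension of Chaitin's halting probability $\Omega$ to a measurement operator
in an infinite dimensional quantum system,
\textit{Math. Log. Quart.} 52 (2006), 419--438; arXiv:quant-ph/0407023.

\bibitem{Ta14}
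T.~Takisaka,
On G\'acs' quantum algorithmic entropy, arXiv:1412.8547.

\bibitem{WZ02}
K.~Weihrauch and N.~Zhong,
Is wave propagation computable or can wave computers beat the Turing machine?,
\textit{Proc. London Math. Soc.} 85 (2002), 312--332.

\end{thebibliography}

\end{document}
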